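\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage[shortlabels]{enumitem}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\NGG}{\mathrm{NGG}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{\bf A Short Proof of the NGG Tail Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The right tail of a normalized generalized gamma (NGG) process lies almost surely between two explicit envelopes, and both are sharp. Palacios Ram\'irez, de Carvalho and Guti\'errez Inostroza deduced this from the law of the iterated logarithm and the integral test for subordinators. We give a short proof that assumes neither. The difficult step is the sharpness of the lower envelope. We obtain it by stopping a sequence of exponential martingales at the envelope and observing that their Ces\`aro means are bounded by a constant. This gives the exact constant with no lower bound on small-deviation probabilities, no second Borel--Cantelli lemma and no zero--one law. The argument applies to every subordinator with unbounded Laplace exponent, and so it also gives the lower envelope of the Dirichlet process.
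\end{abstract}

\section{Introduction}\label{introduction}

A prior on distributions is of use for modeling extremes only if one knows what tails it produces, and these can be very different from the tail of its mean. For instance, a Dirichlet process centered on a Pareto distribution has nearly exponential tails \citep{doss1982}.

The normalized generalized gamma (NGG) process \citep{lijoi2007} behaves much better. \citet[Theorem~2]{palacios2022} showed that, for a discount parameter $D \in (0,1)$, its tail is the $(1/D)$th power of the centering tail up to logarithmic factors, and they determined these factors. Their proof checks the hypotheses of two theorems on subordinators near time zero, for which see \citet[Chapter~III, Theorems~9 and~11]{bertoin1996}. One is the integral test for upper functions of \citet{fristedt1967}. The other is the law of the iterated logarithm for lower functions, which goes back to \citet{fristedt1964}, \citet{breiman1968} and \citet{fristedt1971}.

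Most of the work lies in the second theorem, and specifically in showing that the subordinator $S$ does come down to its lower envelope. The classical argument has three parts. It first bounds $P\{S(t) \le x\}$ from below with the exact constant in the exponent, by asymptotics of the stable law, an exponential Tauberian theorem or a change of measure; see \citet{jain1987} for general estimates. It then applies the second Borel--Cantelli lemma to increments along a very sparse sequence of times. Finally, it shows that the part of $S$ left out of each increment is negligible.

The contribution of this paper is to replace all three parts by one application of optional stopping and the sum of a geometric series (Lemma~\ref{lower}~b). The other three bounds in the theorem follow from short classical arguments, which we give in full. Beyond Markov's inequality, the first Borel--Cantelli lemma and bounded convergence, we use only optional stopping at a bounded time and the Poisson construction of $S$.

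Averaging exponential martingales is the method of mixtures of \citet{robbins1970}. It has been used before to force a boundary crossing. The closest argument that we know is that of \citet[Section~4]{balsubramani2014}, who stops a mixture at an iterated-logarithm boundary for the simple random walk. He obtains a lower bound on the probability of a crossing within a finite horizon, for a boundary whose constant is not sharp. Sharp martingale proofs, which divide time into cycles, are given in discrete time by \citet[Chapter~5]{shafer2001} and \citet{sasai2015}. What we have not seen elsewhere is the use of equal weights and bounded convergence, which gives the sharp constant and probability one in a single step.

Section~\ref{tails} states the theorem and explains the idea of the proof. Section~\ref{extensions} treats centering distributions with atoms or heavy tails, as well as the Dirichlet process, and Section~\ref{discussion} concludes. The proofs are in the Appendix.

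\section{On the tails of the NGG process}\label{tails}

\noindent\textbf{Subordinator representation}:
Let $\mathcal{N} = \{(M,\tau,D) : M > 0,\ \tau \ge 0,\ 0 < D < 1\}$ and fix $(M,\tau,D) \in \mathcal{N}$. Let $\{(s_i, J_i)\}$ be a Poisson process on $(0,\infty)^2$ with intensity $\dif s\, \nu(\dif x)$, where
\[
  \nu(\dif x) = \frac{D}{\Gamma(1-D)}\, x^{-1-D} e^{-\tau x}\, \dif x .
\]
The generalized gamma subordinator is $S(t) = \sum_{s_i \le t} J_i$. It is almost surely finite and strictly increasing. The exponential formula for Poisson processes \citep[Section~3.2]{kingman1993} states that, for measurable $f \ge 0$,
\begin{equation}\label{campbell}
  \E \exp\Big\{-\sum_i f(s_i) J_i\Big\} = \exp\Big[-\int_0^\infty \Phi\{f(s)\}\, \dif s\Big],
\end{equation}
where $\Phi(\lambda) = \int_0^\infty (1 - e^{-\lambda x})\, \nu(\dif x) = (\lambda+\tau)^D - \tau^D$. In particular $\Phi$ is the Laplace exponent of $S$, that is, $\E e^{-\lambda S(t)} = e^{-t\Phi(\lambda)}$. Since $x \mapsto x^D$ is increasing and subadditive,
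\begin{equation}\label{sandwich}
  \lambda^D - \tau^D \le \Phi(\lambda) \le \lambda^D .
\end{equation}
Given a centering distribution function $G_0$, we write $G \sim \NGG(M,\tau,D,G_0)$ for
\[
  G(y) = \frac{S\{M G_0(y)\}}{S(M)}, \qquad y \in \mathbb{R}.
\]
Almost surely, $G$ and $G_0$ have the same right endpoint $y^* = \sup\{y : G_0(y) < 1\}$.

\medskip
\noindent\textbf{The envelopes}:
For small $t > 0$, put $L(t) = \log\log(1/t)$ and
\[
  l(t) = \frac{t^{1/D} L(t)}{\{L(t) + \tau^D t\}^{1/D} - \tau t^{1/D}}, \qquad
  u_r(t) = t^{1/D} |\log t|^{r/D}.
\]

\begin{theorem}[Tails of NGG in $\mathcal{N}$; \citealp{palacios2022}]\label{main}
Let $G \sim \NGG(M,\tau,D,G_0)$, with $(M,\tau,D) \in \mathcal{N}$ and $G_0$ non-atomic. Then, almost surely,
\begin{align}
  \liminf_{y \uparrow y^*} \frac{1 - G(y)}{l[M\{1 - G_0(y)\}]} &= \frac{D(1-D)^{(1-D)/D}}{S(M)}, \label{inf}\\
  \limsup_{y \uparrow y^*} \frac{1 - G(y)}{u_r[M\{1 - G_0(y)\}]} &=
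  \begin{cases} 0, & r > 1,\\ \infty, & r \le 1. \end{cases} \label{sup}
\end{align}
\end{theorem}

\noindent The hypothesis on $G_0$ is stated in the first version of \citet{palacios2022}. It is left implicit in the revised version, whose proof lets $G_0(y)$ vary continuously. Section~\ref{atoms} shows that it can be weakened but not dropped.

The idea behind our proof of \eqref{inf} is to let the martingales $\exp\{t\Phi(\lambda) - \lambda S(t)\}$ define the envelope. For $a > 0$, set
\begin{equation}\label{boundary}
  b_a(t) = \sup_{\lambda > 0} \frac{a t \Phi(\lambda) - L(t)}{\lambda}, \qquad 0 < t < e^{-1}.
\end{equation}
For $a < 1$, Markov's inequality keeps $S$ above $b_a$ near zero. For $a > 1$, we stop the martingales with $\Phi(\lambda) = e, e^2, \dots, e^N$ at the first time $T$ that $S$ is below $b_a$. An increasing path cannot jump across $b_a$ from above, so \eqref{boundary} bounds all these martingales at time $T$. Their average has mean one, is bounded uniformly in $N$, and tends to zero unless $T = 0$. Hence $T = 0$ almost surely. The constant in \eqref{inf} comes from evaluating the supremum in \eqref{boundary}.

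\section{Consequences and extensions}\label{extensions}

\subsection{Centering distributions with atoms or heavy tails}\label{atoms}

Atoms of $G_0$ do no harm if they are small relative to the tail.

\begin{corollary}[Small atoms and heavy tails]\label{cor}
The conclusions of Theorem~\ref{main} hold whenever $G_0$ has no atom at $y^*$ and $\{1 - G_0(y-)\}/\{1 - G_0(y)\} \to 1$ as $y \uparrow y^*$. In particular, they hold if $1 - G_0$ is regularly varying at infinity with index $-\alpha_0 < 0$, and in that case $1 - G(y) = y^{-\alpha_0/D + o(1)}$ almost surely as $y \to \infty$.
\end{corollary}

\begin{example}[Some condition on $G_0$ is needed]
Let $M = 1$, and let $G_0$ be the distribution on the positive integers with $1 - G_0(n) = t_n = e^{-n^2}$. Then $S(1)\{1 - G(n)\}$ has the law of $S(t_n)$. Markov's inequality and \eqref{sandwich} give $P\{S(t) > x\} \le 2\E\{1 - e^{-S(t)/x}\} \le 2 t x^{-D}$, so that $P\{S(t_n) > \varepsilon u_1(t_n)\} \le 2\varepsilon^{-D} n^{-2}$ for every $\varepsilon > 0$. By the Borel--Cantelli lemma, the upper limit in \eqref{sup} for $r = 1$ is $0$ instead of $\infty$.
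\end{example}

\begin{remark}
The last assertion of Corollary~\ref{cor} cannot be strengthened to regular variation of $1 - G$ with index $-\alpha_0/D$, which is how Corollary~3 of \citet{palacios2022} is stated. Take $1 - G_0(y) = 1/y$ for $y \ge 1$. The masses that $G$ gives to $(y, 2y]$ and $(2y, \infty)$ are exchangeable, so the ratio $\{1 - G(2y)\}/\{1 - G(y)\}$ has mean $1/2$. As this ratio is bounded, it cannot converge almost surely to $2^{-1/D}$.
\end{remark}

\subsection{The Dirichlet process}

The argument based on \eqref{boundary} does not depend on the form of $\Phi$.

\begin{example}[The lower envelope of \citealp{doss1982}]
The Dirichlet process is obtained from the gamma subordinator, for which $\Phi(\lambda) = \log(1+\lambda)$. Put $z = L(t)/(at)$ and substitute $1 + \lambda = e^{z+w}$ in \eqref{boundary}. This gives
\[
  b_a(t) = at \sup_{w > 0} \frac{w}{e^{z+w} - 1} \sim \frac{at}{e} \exp\Big\{-\frac{L(t)}{at}\Big\}, \qquad t \downarrow 0 .
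\]
Let $g_r(t) = \exp\{-r L(t)/t\}$, and apply Lemma~\ref{lower} with $a$ strictly between $1$ and $1/r$. It shows that $\liminf_{t \downarrow 0} S(t)/g_r(t)$ is almost surely $0$ for $0 < r < 1$ and $\infty$ for $r > 1$. By the reflection in the proof of Theorem~\ref{main}, the same is true of $\liminf_{y \uparrow y^*} \{1 - G(y)\}/g_r[M\{1 - G_0(y)\}]$ when $G_0$ is non-atomic.
\end{example}

\section{Concluding remarks}\label{discussion}

The lower envelopes of the NGG and Dirichlet processes look unrelated, but both are instances of \eqref{boundary}, and the same argument proves both sharp. It uses neither scaling nor regular variation. Thus, for any other prior obtained by normalizing a subordinator with unbounded Laplace exponent, the lower envelope can be located by maximizing a function of one variable.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

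\subsection{Auxiliary lemmata}

Subordinators are taken to be finite and right-continuous with $S(0) = 0$, and are equipped with their usual right-continuous filtration. By independence and stationarity of the increments, $\exp\{t\Phi(\lambda) - \lambda S(t)\}$ is a martingale for each $\lambda > 0$. Optional stopping therefore gives
\begin{equation}\label{wald}
  \E \exp\{T\Phi(\lambda) - \lambda S(T)\} = 1
\end{equation}
for every bounded stopping time $T$.

\begin{lemma}[Lower envelope]\label{lower}
Let $S$ be any subordinator whose Laplace exponent $\Phi$ is unbounded, and define $b_a$ by \eqref{boundary}.
\begin{enumerate}[a)]
\item If $0 < a < 1$, then almost surely $S(t) \ge b_a(t)$ for all sufficiently small $t > 0$.
\item If $a > 1$, then almost surely there are arbitrarily small $t > 0$ with $S(t) < b_a(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The function $b_a$ is positive and nondecreasing. Put $q = \sqrt{a}$. If $0 < x < b_a(t)$, then some $\lambda > 0$ satisfies $q^2 t\Phi(\lambda) \ge \lambda x + L(t)$, and hence $q t \Phi(\lambda) \ge \lambda x + L(t)/q$. By Markov's inequality,
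\[
  P\{S(qt) \le x\} \le e^{\lambda x - q t \Phi(\lambda)} \le |\log t|^{-1/q}.
\]
Letting $x \uparrow b_a(t)$ gives $P\{S(qt) < b_a(t)\} \le |\log t|^{-1/q}$, which is summable along $t = q^n$. So, almost surely, for all large $n$ and all $t \in [q^{n+1}, q^n]$,
\[
  S(t) \ge S(q^{n+1}) \ge b_a(q^n) \ge b_a(t).
\]

b) Write $a = 1 + \varepsilon$ and let
\[
  T = \inf\{t \in (0, e^{-1}) : S(t) < b_a(t)\},
\]
with $T = e^{-1}$ if the set is empty. This is a stopping time, since $\{(t,x) : x < b_a(t)\}$ is open and $S$ is right-continuous. We must show that $P(T = 0) = 1$. Choose $\lambda_n$ with $\Phi(\lambda_n) = e^n$, and put
\[
  Z_n = \exp\{e^n T - \lambda_n S(T)\}, \qquad A_N = \frac{Z_1 + \dots + Z_N}{N}.
\]
Then $\E A_N = 1$ by \eqref{wald}, and $A_N = 1$ on the event $\{T = 0\}$.

Suppose that $T > 0$. For $0 < t < T$ we have $\lambda_n S(T) \ge \lambda_n S(t) \ge \lambda_n b_a(t) \ge a e^n t - L(t)$. Letting $t \uparrow T$ yields
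\begin{equation}\label{key}
  Z_n \le \log(1/T) \exp(-\varepsilon e^n T) \le \frac{\log(1/T)}{\varepsilon e^n T}.
\end{equation}
Thus $Z_n \to 0$, and so $A_N \to 0$. To bound $A_N$, consider $n \le N$. If $e^n T < 1$, then $Z_n \le e$ by definition. If $e^n T \ge 1$, then $\log(1/T) \le n \le N$, and \eqref{key} gives $Z_n/N \le 1/(\varepsilon e^n T)$. Therefore
\[
  A_N \le e + \frac{1}{\varepsilon} \sum_{n :\, e^n T \ge 1} \frac{1}{e^n T} \le e + \frac{2}{\varepsilon}.
\]
The variables $A_N$ are thus uniformly bounded and converge to the indicator of $\{T = 0\}$. By bounded convergence, $P(T = 0) = \lim_N \E A_N = 1$.
\end{proof}

The next lemma is the special case of the integral test that we need. Its two halves are the standard Kronecker-lemma and large-jump arguments.

\begin{lemma}[Upper envelope]\label{upper}
For the generalized gamma subordinator, $\limsup_{t \downarrow 0} S(t)/u_r(t)$ is almost surely $0$ if $r > 1$ and $\infty$ if $r \le 1$.
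\end{lemma}

\begin{proof}
Let $r > 1$. Since $u_r$ increases on $(0, e^{-r})$, on this interval
\[
  \frac{S(t)}{u_r(t)} \le W(t) := \sum_{s_i \le t} \frac{J_i}{u_r(s_i)}.
\]
As $W$ is nondecreasing, \eqref{campbell} and \eqref{sandwich} give
\[
  \E e^{-W(0+)} \ge \E e^{-W(t)} \ge \exp\Big(-\int_0^t \frac{\dif s}{s|\log s|^r}\Big) \to 1, \qquad t \downarrow 0 .
\]
Hence $W(0+) = 0$ almost surely.

Let $r \le 1$. There is $c > 0$ such that $\nu(x,\infty) \ge \nu(x,2x) \ge c x^{-D}$ for $0 < x \le 1$. For $K \in \mathbb{N}$ and small rational $\delta > 0$, the number of points with $s_i < \delta$ and $J_i > K u_r(s_i)$ is Poisson with mean
\[
  \int_0^\delta \nu(K u_r(s), \infty)\, \dif s \ge c K^{-D} \int_0^\delta \frac{\dif s}{s|\log s|^r} = \infty .
\]
Almost surely, such points exist for all these $K$ and $\delta$, and each of them has $S(s_i)/u_r(s_i) > K$.
\end{proof}

\subsection{Proofs of main results}

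\noindent\textbf{Proof of Theorem~\ref{main}}:
We first compute the constant. For $x, z > 0$, differentiation shows that $(x\lambda^D - z)/\lambda$ is largest when $\lambda^D = z/\{(1-D)x\}$, so that
\[
  \sup_{\lambda > 0} \frac{x\lambda^D - z}{\lambda} = c_D\, x^{1/D} z^{1-1/D}, \qquad c_D = D(1-D)^{(1-D)/D}.
\]
Inserting \eqref{sandwich} into \eqref{boundary} therefore gives
\[
  c_D (at)^{1/D} \{L(t) + a\tau^D t\}^{1-1/D} \le b_a(t) \le c_D (at)^{1/D} L(t)^{1-1/D}.
\]
Since $l(t) \sim t^{1/D} L(t)^{1-1/D}$, we have $b_a(t)/l(t) \to c_D\, a^{1/D}$ as $t \downarrow 0$. Lemma~\ref{lower}, with rational $a$ tending to $1$ from either side, yields
\begin{equation}\label{lil}
  \liminf_{t \downarrow 0} S(t)/l(t) = c_D \qquad \text{a.s.}
\end{equation}

It remains to pass from $S$ to $G$. The reflection $s \mapsto M - s$ preserves the intensity of the Poisson process on $(0,M) \times (0,\infty)$. Hence the process $\widetilde S(t) = \sum_{M-t \le s_i < M} J_i$, $0 \le t \le M$, has the same law as $S$ on $[0,M]$, and it obeys \eqref{lil} and Lemma~\ref{upper}. Almost surely no $s_i$ equals $M$, and then, for all $y < y^*$,
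\begin{equation}\label{reflect}
  1 - G(y) = \frac{\widetilde S(t_y-)}{S(M)}, \qquad t_y = M\{1 - G_0(y)\}.
\end{equation}
Let $f$ be $l$ or $u_r$. As $f$ is continuous, each of the functions $\widetilde S(t)/f(t)$ and $\widetilde S(t-)/f(t)$ is a one-sided limit of the other. So they have the same lower limit and the same upper limit at zero. Since $G_0$ is continuous, $t_y$ decreases to $0$ through all small positive values as $y \uparrow y^*$. Thus \eqref{reflect} gives \eqref{inf} and \eqref{sup}. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}}:
We still have \eqref{reflect}, and $t_y \downarrow 0$ as $y \uparrow y^*$. It suffices to check that the lower and upper limits of $\widetilde S(t-)/f(t)$ are unchanged when $t$ is restricted to the values $t_y$. Given a small $t > 0$, let $z = \inf\{y : t_y \le t\}$. Then $z \uparrow y^*$ as $t \downarrow 0$, and $t_z \le t < t_{z'}$ for every $z' < z$. By hypothesis, we can take $z'$ so close to $z$ that $t_{z'}/t_z \to 1$. Then
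\[
  \widetilde S(t_z-) \le \widetilde S(t-) \le \widetilde S(t_{z'}-), \qquad f(t_z) \sim f(t) \sim f(t_{z'}),
\]
which proves the first claim.

If $1 - G_0$ is regularly varying with index $-\alpha_0$, then for $0 < c < 1$,
\[
  1 \le \frac{1 - G_0(y-)}{1 - G_0(y)} \le \frac{1 - G_0(cy)}{1 - G_0(y)} \to c^{-\alpha_0}.
\]
Letting $c \uparrow 1$ verifies the hypothesis. Finally, $l(t)$ and $u_2(t)$ are both $t^{1/D + o(1)}$, and $t_y = y^{-\alpha_0 + o(1)}$, so the last claim follows from \eqref{inf} and \eqref{sup}. \qed

\end{document}
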